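\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{A sharp threshold for reinforcement learning of signals in large well-mixed populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We let $n$ senders and $n$ receivers, paired uniformly at random, play the Lewis signaling game with $K$ states and $M$ signals. Each individual learns by the Roth--Erev urn rule, starting with one ball of each colour. Let $\pi_1\ge\pi_2\ge\cdots$ be the state probabilities, and assume that $\pi_1>\pi_2$ or that all states are equiprobable. We prove a zero--one law as $n\to\infty$. If $\pi_1>M\pi_2$, all receivers end up ignoring the signals. If $\pi_1<M\pi_2$, the limiting payoff exceeds what is possible without communication.

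If $\pi_3<\pi_2<\pi_1<M\pi_2$, the payoff jumps from $\pi_1$ to at least $\pi_1+\pi_2-o(1)$ after $n^{\gamma+o(1)}$ rounds per individual, with an explicit $\gamma$. If in addition there are two states or two signals, the whole population converges to one optimal convention. With two states and two signals, a common signaling system emerges when $\pi_1<2/3$ and fails to emerge when $\pi_1>2/3$, with probability tending to one.
\end{abstract}

\section{Introduction}

\subsection{Signaling game}
In the game of Lewis \cite{Lew}, Nature shows a state to Sender, Sender passes a signal to Receiver, and Receiver guesses the state. Both are rewarded when the guess is right. The signals have no meaning to begin with, and Skyrms \cite{Sky} proposed that they acquire one through the reinforcement rule of Roth and Erev \cite{RE}.

For one Sender and one Receiver, Argiento, Pemantle, Skyrms and Volkov \cite{APSV} proved that a signaling system emerges almost surely when there are two equiprobable states and two signals. Hu, Skyrms and Tarr\`es \cite{HST} treated any numbers of equiprobable states and of signals. They showed that the expected payoff is a submartingale, and that many languages, efficient or not, are limits with positive probability. Kious and Tarr\`es \cite{KT} extended the analysis to a model on graphs which includes a single pair facing unequal state probabilities. By their Theorem 2.11, a pair with two states and two signals has a positive chance of perfect signaling, however rare one of the states is.

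\subsection{Questions}
A language belongs to a community, whose members keep changing partners and remember only their own encounters. An early success between two of them has almost no effect on the others.

\begin{question}
When does a large population of reinforcement learners develop a common language?
\end{question}
\begin{question}
How does the time needed depend on the size of the population?
\end{question}

Populations have been analysed under other dynamics. For the replicator equation, Huttegger \cite{Hut} showed that unequal state probabilities give pooling a basin of positive measure. Hofbauer and Huttegger \cite{HH} studied how mutation changes this. Fox, Touri and Shamma \cite{FTS} considered imitation with rare mutations in finite populations.

Populations of individual learners have been studied mostly by simulation. Baronchelli et al.\ \cite{BFCLS} found an abrupt transition to consensus in the naming game. Lipowska and Lipowski \cite{LL} observed consensus on complete graphs in an urn model related to ours. We know of no earlier rigorous answer to either question for urn learners in the signaling game.

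\subsection{The model}
Fix $K,M\ge2$ and probabilities $\pi_1\ge\dots\ge\pi_K>0$. Put $\pi_3:=0$ if $K=2$.
\begin{description}
\item[(A1)] There are $n$ senders and $n$ receivers. Rounds take place at the times of a Poisson process of rate $n$, so that time $t$ corresponds to about $t$ rounds per individual. For each round a sender $a$ and a receiver $b$ are chosen uniformly, and a state $i$ is chosen with law $\pi$, all independently.
\item[(A2)] Sender $a$ has an urn for each state $i$, holding $S^a_{ij}$ balls for signal $j$. Receiver $b$ has an urn for each signal $j$, holding $R^b_{ij}$ balls for act $i$. All these numbers are $1$ at time $0$.
\item[(A3)] The sender draws a signal $j$ from his urn $i$, and the receiver draws an act from her urn $j$, both with replacement. If the act is $i$, then $S^a_{ij}$ and $R^b_{ij}$ increase by $1$. Otherwise nothing changes.
\end{description}
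For $n=1$ and uniform $\pi$ this is the model of \cite{HST}. Write $\av{\cdot}$ for the average over the $n$ senders or the $n$ receivers, and let
$$p^a_{ij}:=\frac{S^a_{ij}}{\sum_kS^a_{ik}},\quad q^b_{ij}:=\frac{R^b_{ij}}{\sum_kR^b_{kj}},\quad P_{ij}:=\av{p_{ij}},\quad Q_{ij}:=\av{q_{ij}},\quad V_{ij}:=\av{R_{ij}}.$$
A success of type $(a,b,i,j)$ occurs at rate $\pi_ip^a_{ij}q^b_{ij}/n$.

\section{Main results}

\subsection{Communication potential}
\begin{definition}
The communication potential of the population is
$$H_t:=\sum_{i,j}\pi_iP_{ij}(t)Q_{ij}(t).$$
\end{definition}
It is the probability that a round played at time $t$ succeeds. If senders ignore the state, or receivers ignore the signal, then $H_t\le\pi_1$. The submartingale property found in \cite{HST} persists in populations.

\begin{proposition}\label{sub}
$(H_t)$ is a submartingale, and so converges a.s.\ to a limit $H_\infty$. Moreover $\sup_{t<t'}(H_t-H_{t'})=O_P(n^{-1/2})$.
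\end{proposition}

\subsection{Main results}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$, with $K$, $M$ and $\pi$ fixed. Limits in $t$ are taken first. We consider two cases:
\begin{description}
\item[(B)] biased states: $\pi_1>\pi_2$;
\item[(U)] uniform states: $\pi_i=1/K$ for all $i$.
\end{description}

\begin{theorem}\label{thr}
Assume (B) or (U).
\begin{description}
\item[(a)] If $\pi_1>M\pi_2$, then w.h.p.\ $q^b_{1j}(t)\to1$ for all receivers $b$ and all signals $j$, so that $H_\infty=\pi_1$.
\item[(b)] If $\pi_1<M\pi_2$, then w.h.p.\ $H_\infty>\pi_1$.
\end{description}
\end{theorem}

\begin{theorem}\label{word}
Assume $\pi_3<\pi_2<\pi_1<M\pi_2$, and let
\begin{equation}\label{gamma}
\gamma:=\frac{(M-1)\,\pi_1}{2(M\pi_2-\pi_1)}\sqrt{1+\frac1M}.
\end{equation}
\begin{description}
\item[(a)] For every $\e>0$, w.h.p.\ $H_t\le\pi_1+\e$ for all $t\le n^{\gamma-\e}$, and $H_t\ge\pi_1+\pi_2-\e$ for all $t\ge n^{\gamma+\e}$.
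\item[(b)] Suppose also that $(M-1)\pi_3<\pi_1$, which is automatic if $K=2$ or $M=2$. Then w.h.p.\ there is a signal $J$ such that, for all $a$, all $b$ and all $j\ne J$,
$$p^a_{2J}(t)\to1,\quad p^a_{1J}(t)\to0,\quad q^b_{2J}(t)\to1,\quad q^b_{1j}(t)\to1.$$
In particular $H_\infty=\pi_1+\pi_2$, which is optimal if $K=2$ or $M=2$.
\end{description}
\end{theorem}

\begin{theorem}\label{unif}
Assume (U), and let $\gamma_0:=\frac12\sqrt{(1+1/K)(1+1/M)}$.
\begin{description}
\item[(a)] For every $\e>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\e$, we have $H_t\le1/K+\e$ for all $t\le cn^{\gamma_0}$ and $H_t\ge1/K+c$ for all $t\ge n^{\gamma_0}$.
\item[(b)] If $K=M=2$, then w.h.p.\ all individuals converge to the same signaling system. For every $\e>0$, w.h.p.\ $H_t\ge1-\e$ for all $t\ge n^{3/4+\e}$.
\end{description}
\end{theorem}

\begin{corollary}
Let $K=M=2$. If $\pi_1<2/3$, then w.h.p.\ the whole population converges to one signaling system. If $\pi_1>2/3$, then w.h.p.\ every receiver ends up ignoring the signals.
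\end{corollary}

\noindent\textbf{Remark.} In case (B), spare signals help a rare state, since the threshold for $\pi_1/\pi_2$ is $M$. The exponent $\gamma$ diverges at the threshold. For $K=M=2$ it tends to $\sqrt6/4<3/4$ as $\pi_1\downarrow1/2$, so a slight bias speeds up consensus.

\medskip
\noindent\textbf{Remark.} We do not treat the critical case $\pi_1=M\pi_2$, or the case $\pi_1=\pi_2>\pi_K$. When communication emerges, we identify the limiting language only in the situations of Theorems \ref{word}(b) and \ref{unif}(b).

\subsection{Contents}
Here is the mechanism in case (B). At first the population cannot tell the signals apart, and nearly all receivers learn to answer $1$. Senders in state $1$ are then indifferent, and on average they keep spreading their weight evenly over the $M$ signals. Senders in state $2$ almost never succeed, but their rare successes amplify fluctuations of size $n^{-1/2}$ until they nearly all use one signal. On that signal, state $2$ has weight $\pi_2$ and state $1$ has weight $\pi_1/M$. The receivers follow the larger weight.

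Section \ref{S3} collects facts about urns. Section \ref{S4} follows the fluctuations until they become macroscopic, and proves Theorem \ref{unif}. That the exit from an unstable state is governed by a Gaussian amplitude is familiar from the work of Kifer \cite{Kif} and Bakhtin \cite{Bak} on diffusions. Here the unstable solution itself tends to the boundary where a state falls out of use. Section \ref{S5} proves Theorem \ref{thr}(a). Section \ref{S6} proves Theorem \ref{thr}(b) in case (B), and Theorem \ref{word}.

\subsection{Notation}
Let $\rho_i:=\pi_i/\pi_1$, $\rho:=\rho_2$, $\mu_i:=\pi_i/M$, $\kappa:=M/(M+1)$ and $\bar t:=1+t$. We write $|w|$ for the number of balls in an urn $w$, $\|\cdot\|$ for the maximum norm, and $\Pi$ for the map which subtracts from a vector its mean. Positive constants $C,c$ may change from line to line. In Sections \ref{S3} and \ref{S4} they depend only on $K,M,\pi$, unless stated otherwise.

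Individuals are exchangeable. Hence a property that holds w.h.p.\ for a given individual holds for a fraction $1-o_P(1)$ of the population.

\section{Urn processes}\label{S3}

\subsection{Drifts and proof of Proposition \ref{sub}}
In each urn $w$, with composition $p=w/|w|$, colour $l$ gains a ball at rate $f_lp_l$. We call $f_l$ its \emph{fitness}. It equals $\pi_iQ_{ij}$ for signal $j$ in a sender's urn $i$, and $\pi_iP_{ij}$ for act $i$ in a receiver's urn $j$. Let
$$\Sigma(w):=\frac{|w|}{|w|+1}\,(\diag p-pp^{T}).$$
For an urn with $d$ colours, $\Sigma=\Pi/(d+1)$ at time $0$.

\begin{lemma}\label{drift}
The drift of $p$ is $\Sigma(w)f/|w|$. The drift of $\Sigma(w)$ has norm at most $C\max_{k,l}|f_k-f_l|/|w|$. The suprema over all time of the martingale parts of $\av p$ and $\av\Sigma$ are $O(n^{-1/2})$ in $L^2$.
\end{lemma}
\begin{proof}
A new ball of colour $l$ changes $p$ by $(e_l-p)/(|w|+1)$, which gives the first claim. The entries of $\diag p-\Sigma$ are $w_k(w_l+\mathbf 1_{k=l})/(|w|(|w|+1))$. Like $p$, they are martingales when all fitnesses are equal. The jumps of $p$ and $\Sigma$ are $O(1/|w|)$, which gives the second claim. A success changes at most one of the $n$ averaged urns, so the squared jumps of the averages sum to at most $Cn^{-1}\sum_kk^{-2}$.
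\end{proof}

\begin{proof}[Proof of Proposition \ref{sub}]
A success of type $(a,b,i,j)$ changes row $i$ of $P$ and column $j$ of $Q$. The jump of $H$ is therefore its linear part plus $\pi_i\Delta P_{ij}\Delta Q_{ij}\ge0$. The linear part has drift $\sum f^T\av{\Sigma/|w|}f\ge0$, where the sum is over the $K+M$ types of urn. As in Lemma \ref{drift}, the squared jumps of $H$ sum to at most $C/n$. Doob's inequality applied to the martingale part completes the proof.
\end{proof}

\subsection{Clocks}
We use an embedding in the spirit of Athreya and Karlin \cite{AK}. By Meyer's theorem (see \cite{BN}), counting processes with continuous compensators and no common jumps become independent unit Poisson processes when each is run on the scale of its compensator. Hence, on an extended probability space,
$$w_l(t)=Y_l(A_l(t)),\qquad A_l(t):=\int_0^t\frac{f_l}{|w|}\,du,$$
where $Y_l$ is a Yule process of rate $1$ started from $1$. We call $A_l$ the \emph{clock} of colour $l$. The Yule processes of the senders are mutually independent, and so are those of the receivers. We never use independence between these two families.

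The martingale $e^{-u}Y_l(u)$ is bounded in every $L^r$ and converges to a standard exponential variable $E_l$. For $0<r<1$, the process $e^{ru}\Gamma(Y_l(u)-r)/\Gamma(Y_l(u))$ is a martingale which dominates $(e^u/Y_l(u))^r$. So each urn has variables $U,L\ge1$ with
\begin{equation}\label{UL}
L^{-1}e^{u}\le Y_l(u)\le Ue^{u}\qquad\text{for all }l,u,
\end{equation}
where $U$ has all moments and $L$ has all moments of order less than $1$.

By Poisson tail bounds, w.h.p.\ every urn satisfies $|w(t)|\le3t$ for all $t\ge\log^2n$. For such times this has two consequences.
\begin{description}
\item[(C1)] If $f_l-f_k\ge\eta$ on $[t',t]$, then $A_l-A_k$ increases by at least $(\eta/3)\log(t/t')$. If this holds forever, then $w_k/w_l\to0$.
\item[(C2)] If $f_l\ge\eta$ on $[t/2,t]$, then $\eta t/(2|w(t)|)\le A_l(t)\le\log(3Lt)$. For $t\ge n^c$ and a given urn, it follows that $|w(t)|=t^{1-o_P(1)}$.
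\end{description}

\subsection{The symmetric solution}
A \emph{reference receiver urn} $R^0$ has constant fitnesses $\mu_i$. Let $V^0_i:=\Es R^0_i$ and $Q^0_i:=\Es[R^0_i/|R^0|]$, so that $(V^0_i)'=\mu_iQ^0_i$. A \emph{reference sender urn} for state $i$ gives every signal the fitness $\pi_iQ^0_i(t)$, so its mean composition is uniform. These urns describe the population when $n=\infty$.

The clocks of $R^0$ satisfy $A^0_i=\rho_iA^0_1$. Its size is a Poisson process run at a speed bounded above and below. So there is $\Xi\ge1$ with an exponential tail such that $\bar t/\Xi\le|R^0(t)|\le\Xi\bar t$ for all $t$. By \eqref{UL},
\begin{equation}\label{A0}
\frac{\bar t}{KU\Xi}\le e^{A^0_1(t)}\le L\Xi\,\bar t,\qquad R^0_i(t)\le U(L\Xi\,\bar t\,)^{\rho_i}.
\end{equation}

\begin{lemma}\label{ref}
In case (B), for every $r\ge1$ there is $c_r>0$ such that
$$\omega'_t:=\sup_{t\le u\le2t}\big|\mu_1u/|R^0(u)|-1\big|$$
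is $O(t^{-c_r})$ in $L^r$. In both cases, there are $k_i>0$ such that
$$V^0_i(t)=k_it^{\rho_i}(1+O(t^{-c})),\qquad \mu_1tQ^0_i(t)=V^0_i(t)(1+O(t^{-c})).$$
\end{lemma}
\begin{proof}
In case (U) we have $Q^0_i=1/K$, and the claim is immediate. Assume (B). The process $\sum_iR^0_i/\mu_i-t$ is a martingale with bounded jumps and jump rates. Its supremum on $[0,2t]$ is thus $O(\sqrt t)$ in every $L^r$. For $i\ge2$, \eqref{A0} gives $R^0_i(2t)\le C\Xi t\min(1,UL^\rho t^{\rho-1})$, and the minimum has mean $O(t^{\rho-1})$. The first claim follows by H\"older's inequality.

For $i\ge2$, the variable $U(L\Xi)^{\rho_i}$ has a moment of order greater than $1$. H\"older's inequality now gives $\mu_1tQ^0_i-V^0_i=O(t^{\rho_i-c})$. So the derivative of $t^{-\rho_i}V^0_i$ is $O(t^{-1-c})$. Its limit is positive by the lower bounds in \eqref{UL} and \eqref{A0}. Finally $Q^0_1=1-O(t^{\rho-1})$, which settles $i=1$.
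\end{proof}

\subsection{Fluctuations on bounded time intervals}
Define the relative deviations
$$x_{ij}:=MP_{ij}-1,\qquad y_{ij}:=Q_{ij}/Q^0_i-1,\qquad v_{ij}:=V_{ij}/V^0_i-1,$$
and write $x_i,y_i,v_i$ for their rows. The next lemma is a central limit theorem of the kind proved in \cite[Chapter 11]{EK} for finitely many types.

\begin{lemma}\label{clt}
For fixed $T$, the variables $\sqrt n\sup_{[0,T]}(\|x\|+\|v\|)$ and $\sqrt n\int_0^T\|y\|$ are tight, and $\sqrt n\,(x,y,v)(T)$ converges in law to a centred Gaussian vector.
\end{lemma}
\begin{proof}
Constants here depend on $T$. For a bounded function $\phi$ of an urn, let $\phi_{u,t}(w)$ be the mean of $\phi$ at time $t$ for the reference urn started from $w$ at time $u$. Let $f^0$ be the reference fitness. Dynkin's formula for $u\mapsto\av{\phi_{u,t}(w(u))}$ shows that $\av{\phi(w(t))}$ minus its reference mean equals
\begin{equation}\label{duh}
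\int_0^t\sum_l(f_l-f^0_l)(u)\,\big\langle p_l\,\big(\phi_{u,t}(w+e_l)-\phi_{u,t}(w)\big)\big\rangle(u)\,du
\end{equation}
plus the terminal value of a martingale with jumps $O(1/n)$ and jump rate at most $n$.

Take for $\phi$ the coordinates of the composition. Then $W^n:=\sqrt n(P_{ij}-1/M,\,Q_{ij}-Q^0_i)_{i,j}$ solves
$$W^n(t)=N^n(t)+\int_0^tk^n(t,u)W^n(u)\,du,$$
with $\|k^n\|\le C$ and $\Es\|N^n(t)\|^2\le C$. By Gronwall's lemma, $\Es\|W^n(t)\|^2\le C$. Now \eqref{duh} shows that every bounded empirical average converges in probability to its reference mean. In particular $k^n$ converges to a deterministic kernel $k$.

Replacing $k^n$ by $k$ costs $o(1)$ in $L^1$. Solving the equation, we see that up to $o(1)$ in $L^1$, $W^n(t)$ is the terminal value of a martingale whose jumps are $n^{-1/2}$ times a bounded function of the sender's urn plus one of the receiver's urn. The same holds for $\sqrt n\,v$, because $V_{ij}$ has drift $\pi_iP_{ij}Q_{ij}$. The brackets of these martingales are integrals of sums of products of empirical averages, so they have deterministic limits. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives the Gaussian limit. Tightness follows from the bound on $W^n$, the drifts of $P$ and $V$, and Doob's inequality.
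\end{proof}

\section{Instability of the symmetric solution}\label{S4}

\subsection{Linearization}
In case (B), let $\la:=\rho\sqrt\kappa$ and $z:=(x_i,v_i)_{i\ge2}$, and set
$$\As z:=\big(\rho_i\kappa\Pi v_i,\ \rho_ix_i\big)_{i\ge2},\qquad z^\pm:=x_2\pm\sqrt\kappa\,\Pi v_2.$$
In case (U), let $\kappa':=K/(K+1)$, $\la:=\sqrt{\kappa\kappa'}$ and $z:=(x,y)$. With $\Pi_2$ the centring of both rows and columns, set
$$\As z:=(\kappa\Pi_2y,\ \kappa'\Pi_2x),\qquad z^\pm:=\Pi_2(\sqrt{\kappa'}\,x\pm\sqrt\kappa\,y).$$
The rows of $x$ sum to $0$, and in case (U) so do the columns of $y$. On this space $\As$ is diagonalizable with real eigenvalues of modulus at most $\la$, and it multiplies $z^\pm$ by $\pm\la$. Put
$$t_*:=n^{1/(2\la)},\qquad D(t):=\|z(t)\|+\frac1{\bar t}\int_0^t\|y\|\,du+\bar t^{\,c_0}\|x_1(t)\|.$$
Here $c_0:=\frac12\min(\la,1-\rho)$, and the last term is omitted in case (U). In case (B), let $\Tc:=\{i:\pi_i=\pi_2\}$.

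\begin{proposition}\label{exit}
For every $\eta_0>0$ and $\delta_0>0$ there are $B\ge1$, $\s_0<0$ and $c_1>0$ such that, with $t_0:=t_*e^{\s_0}$, the following holds for large $n$ with probability at least $1-\eta_0$.
\begin{description}
\item[(a)] $D(t)\le Bn^{-1/2}\bar t^{\,\la}<\delta_0$ for all $t\le t_0$.
\item[(b)] In case (B), each $i\in\Tc$ has a signal $J_i$ such that $v_{iJ_i}-v_{ij}\ge c_1(t/t_*)^\la$ for all $j\ne J_i$ and $t\in[\sqrt{t_*},t_0]$. In case (U), $H_{t_0}\ge1/K+c_1$.
\end{description}
\end{proposition}

To show that the unstable mode is really excited, we prove our estimates for a slightly more general process. Fix $B,T\ge1$, a small $\delta>0$ and $\beta\in[0,BT^\la]$. Multiply the success rates by $1+h_{ij}(t)$, where $h_{21}=\beta n^{-1/2}$ on $[T,2T]$ and $h=0$ otherwise. Let
$$X(t):=Bn^{-1/2}\bar t^{\,\la},\qquad \zeta:=\inf\{t: D(t)>X(t)\text{ or }X(t)\ge\delta\}.$$
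Note that $\|h\|\le X$. We estimate integrals of $\|y\|$ against powers of time by summing the bound $\int_0^t\|y\|\le\bar tX(t)$ over dyadic intervals.

The symbol $\Oc$ denotes a random factor, independent of time, which is tight uniformly in $n,B,T,\beta$ and small $\delta$.

\subsection{Response of the senders}
\begin{lemma}\label{send}
Let $1+\tilde y_{ij}:=(1+y_{ij})(1+h_{ij})$. For $1\le t<\zeta$, the drift of $x_i$ is $t^{-1}\mathsf C_i(t)\tilde y_i$, where
$$\|\mathsf C_i(t)-\rho_i\kappa\Pi\|\le\Oc\,(t^{-c}+X(t)).$$
Moreover each sender urn $w$ for state $i$ has a variable $\chi\ge1$ of bounded mean such that
\begin{equation}\label{sgap}
|A_j-A_k|\le C\chi X,\qquad \big|MV^0_i/|w|-1\big|\le C(\chi\bar t^{\,-c}+X).
\end{equation}
In case (U) the same holds for the receivers, with $x,y$ exchanged and $M,\kappa$ replaced by $K,\kappa'$.
\end{lemma}
\begin{proof}
The fitnesses are $\pi_iQ^0_i(1+\tilde y_{ij})$. Let $\Lambda:=MV^0_i=M+\int\pi_iQ^0_i$. We have $|w|=M+N(\hat\Lambda-M)$, where $N$ is a unit Poisson process and
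$$|\hat\Lambda-\Lambda|\le\int_0^t\pi_iQ^0_i\|\tilde y\|\,du\le CX\Lambda.$$
The variable $\chi:=1+\sup_{s\ge M}s^{1/3}|s/(M+N(s-M))-1|$ is integrable. This gives the second bound in \eqref{sgap}. Hence $\pi_iQ^0_i/|w|\le C\chi/\bar t$, which gives the first.

The same inequality and Lemma \ref{drift} give $\|\av\Sigma-\Pi/(M+1)\|\le\Oc X$. As $\Sigma$ annihilates constants,
$$\mathsf C_i=\frac{t\pi_iQ^0_i}{\Lambda}\,M\Big\langle\Sigma\,\frac{\Lambda}{|w|}\Big\rangle.$$
The first factor is $\rho_i+O(t^{-c})$ by Lemma \ref{ref}, and the claim follows. In case (U) the reference fitnesses of a receiver urn are also equal, so the same proof applies.
\end{proof}

\subsection{Response of the receivers}
Assume (B). We need to replace $y_i$ by $v_i$ with an error that is small compared with $X$, which may be of order $n^{-1/2}$.

\begin{lemma}\label{rec}
For $i\ge2$ and $t\ge1$,
$$\Es\int_t^{2t}\|y_i-v_i\|\,\mathbf 1_{u<\zeta}\,du\le Ct^{1-c}X(t).$$
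\end{lemma}
\begin{proof}
Fix a receiver urn $R$, and let $R^0$ be the reference urn built from the same Yule processes. These reference urns are independent for different receivers. All times below are less than $\zeta$. The fitnesses of $R$ are $\mu_i(1+\tilde x_i)$, with $|\tilde x_i|\le3X$ and $|\tilde x_1(u)|\le X(u)\bar u^{-c_0}$. Enlarge $\Xi$, keeping its exponential tail, so that also $\bar u/\Xi\le|R(u)|\le\Xi\bar u$.

\emph{Step 1: the clocks.} Let $\theta(u):=\int_0^u|R|^{-1}$. On $[0,u]$ we have $|A_i/\mu_i-\theta|\le\Delta$, where $\Delta:=\int_0^u3X/|R|\le C\Xi X(u)$. Put $\Psi(\vartheta):=\int_0^\vartheta\sum_iY_i(\mu_is)\,ds$. Since $u=\int|R|\,d\theta$ and the $Y_i$ are nondecreasing,
$$\Psi((\theta(u)-\Delta)^+)\le u\le\Psi(\theta(u)+\Delta).$$
As $A^0_i=\mu_i\Psi^{-1}$, we obtain
\begin{equation}\label{clock}
|A_i(u)-A^0_i(u)|\le C\Xi X(u).
\end{equation}
With \eqref{A0}, this gives for $i\ge2$
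\begin{equation}\label{xi}
\max(R_i,R^0_i)\le Ue^{\max(A_i,A^0_i)}\le\xi\,\bar u^{\rho_i},\qquad\xi:=U(L\Xi)^\rho e^{C\delta\Xi}.
\end{equation}
For small $\delta$, the variable $\xi$ is bounded in $L^r$ for some $r>1$.

\emph{Step 2: the clock of act $1$.} Let $I:=[t,2t]\cap[0,\zeta)$, $d_i:=\sup_I|A_i-A^0_i|$, $X:=X(t)$ and $\omega:=\min(1,t^{-c_0}+\xi t^{\rho-1})$. Let $F_i$ be the primitive of $Y_i$ vanishing at $0$. The derivative of $\sum_iF_i(A_i)/\mu_i$ is $1+\sum_i\tilde x_iR_i/|R|$, and that of $\sum_iF_i(A^0_i)/\mu_i$ is $1$. Subtracting, and using Step 1 for $i\ge2$, we find that on $I$
$$\min(R_1,R^0_1)\,|A_1-A^0_1|\le CX\,(t^{1-c_0}+\Xi\xi t^\rho).$$
If $K\xi(1+2t)^\rho\le t/(2\Xi)$, the minimum on the left is at least $t/(2\Xi)$. Otherwise $\omega\ge c/\Xi$, and we use \eqref{clock}. In both cases $d_1\le C\Xi^2\omega X$.

\emph{Step 3: the urns.} The difference $|R_i(u)-R^0_i(u)|$ counts the jumps of $Y_i$ between $A_i(u)$ and $A^0_i(u)$. Since $(A^0_i)'\ge c/(\Xi t)$ on $I$, each jump is counted during a time at most $C\Xi td_i$. Hence
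$$\int_I|R_i-R^0_i|\le C\Xi td_i\sup_I\max(R_i,R^0_i).$$
For $i\ge2$ the supremum is at most $C\xi t^{\rho_i}$, and also at most $C\Xi t\omega$. Therefore
\begin{equation}\label{L1}
\int_I|R_i-R^0_i|\le C\Xi^2\xi t^{1+\rho_i}X\quad(i\ge2),\qquad \int_I\big||R|-|R^0|\big|\le C\Xi^4\omega t^2X.
\end{equation}

\emph{Step 4: averaging.} For $i\ge2$ we have $y_{ij}-v_{ij}=\av{\phi(R)}$, where
$$\phi(w):=\frac{w_i}{V^0_i}\Big(\frac{V^0_i}{Q^0_i|w|}-1\Big).$$
By Lemma \ref{ref} and \eqref{xi}, on $I$,
$$|\phi(R)-\phi(R^0)|\le Ct^{-\rho_i}|R_i-R^0_i|\,(\omega'_t+\Xi t^{-c})+C\xi\Xi^2t^{-1}\big||R|-|R^0|\big|.$$
By \eqref{L1}, the integral of this over $I$ is at most $CtX\,\xi\,\Xi^6(\omega+\omega'_t+t^{-c})$. Every $L^r$ norm of the last factor decays like a power of $t$. By H\"older's inequality, the expectation is at most $Ct^{1-c}X$.

The variables $\phi(R^0)$ are independent and centred. By \eqref{A0} they are bounded by $C\Xi\min(U(L\Xi)^{\rho_i},\Xi t^{1-\rho_i})$. Their variance is thus at most $C$ if $\rho_i<1/2$, and at most $Ct^{1-\rho_i}\le Ct^\rho$ otherwise. So $\Es|\av{\phi(R^0)}|\le Cn^{-1/2}t^{\rho/2}$. This is at most $Ct^{-c}X$, because $\la>\rho/2$.
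\end{proof}

\subsection{Proof of Proposition \ref{exit}}
\emph{Step 1: the linear equation.} In case (B), the drift of $v_{ij}$ is
$$\frac{\mu_iQ^0_i}{V^0_i}\big[(1+x_{ij})(1+y_{ij})(1+h_{ij})-1-v_{ij}\big].$$
The bracket of its martingale part at $\zeta$ is at most $Cn^{-1}\int_0^\zeta Q^0_i(1+\|y\|)(V^0_i)^{-2}\le C/n$. With Lemmas \ref{drift}, \ref{ref} and \ref{send}, we obtain in both cases, for $1\le t\le\zeta$,
$$dz=(\As z+\Bs h+g)\,\frac{dt}t+dm.$$
Here $\sup\|m\|\le\Oc n^{-1/2}$, and $\Bs$ is a constant linear map such that $(\Bs h)^+$ is a positive multiple of $\Pi h_2$ in case (B) and of $\Pi_2h$ in case (U). The error satisfies
$$\|g\|\le\Oc\Big[(t^{-c}+X)(X+\|y\|)+\max_{i\ge2}\|y_i-v_i\|\Big],$$
where the last term is absent in case (U). By Lemma \ref{rec},
$$\int_T^\zeta u^{-1-\la}\|g\|\,du\le\Oc\,Bn^{-1/2}(T^{-c}+\delta).$$
We have $\|(t/u)^\As\|\le C(t/u)^\la$ for $t\ge u$. Variation of constants, with an integration by parts for $m$, gives for $T\le t\le\zeta$
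\begin{equation}\label{voc}
\Big\|z(t)-(t/T)^\As z(T)-\int_T^t(t/u)^\As\Bs h\,\frac{du}u\Big\|\le\Oc\,(T^{-c}+\delta)X(t).
\end{equation}

\emph{Step 2: upper bound.} In case (B) the columns of $Q$ sum to $1$, so
\begin{equation}\label{y1}
\|y_1\|\le C\bar t^{\,\rho-1}\max_{i\ge2}\|y_i\|.
\end{equation}
Thus \eqref{voc} and Lemma \ref{rec} also control the second term of $D$. For the third, Lemma \ref{send} and \eqref{y1} give
$$\|x_1(t)-x_1(T)\|\le\Oc n^{-1/2}+\Oc\int_T^tu^{\rho-2}\|y\|\,du\le\Oc\,t^{-3c_0/2}X(t).$$
In both cases we conclude that, for some $C_1\ge1$ and all $T\le t\le\zeta$,
$$\frac{D(t)}{X(t)}\le C_1\frac{D(T)}{X(T)}+C_1\frac{\beta}{BT^\la}+\Oc\,(T^{-c}+\delta).$$
Choose $T$ large and $\delta$ small, so that the last term is below $1/4$ with probability close to $1$. By Lemma \ref{clt}, for all large $B$ we also have $D\le X/(4C_1)$ on $[0,T]$ with probability close to $1$. If $\beta\le BT^\la/(4C_1)$, then on these events $D\le3X/4$ up to and including $\zeta$. Hence $\zeta$ is the time at which $X$ reaches $\delta$. With $\beta=0$ this proves (a), for every sufficiently negative $\s_0$.

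\emph{Step 3: the amplitude does not vanish.} Let $Z^n(t):=\sqrt n\,t^{-\la}z^+(t)$, and take $\beta=BT^\la/(4C_1)$. By \eqref{voc}, for $2T\le T'\le\zeta$,
$$\|Z^n(T')\|\ge cB-\|Z^n(T)\|-\Oc\,(T^{-c}+\delta)B.$$
Choose $T$ large, $\delta$ small, and then $B$ large. For every fixed $T'\ge2T$ and large $n$, the modified process then has $\|Z^n(T')\|\ge1$ with probability at least $1/2$.

The total jump rate of the original process is at most $n$. So the density of the modified law with respect to the original law has second moment at most $e^{\beta^2T}$. By the Cauchy--Schwarz inequality, the original process has $\|Z^n(T')\|\ge1$ with probability at least $e^{-\beta^2T}/4$. This bound does not depend on $T'$.

From now on $\beta=0$. By Lemma \ref{clt}, $Z^n(T')$ converges to a centred Gaussian vector $Z(T')$. We have shown that its total variance is bounded below, uniformly in large $T'$. In case (B) its coordinates are exchangeable and sum to $0$, so its covariance is a multiple of $\Pi$. Thus, for small $c_2$ and uniformly in large $T'$, with probability close to $1$ its coordinates differ pairwise by more than $c_2$. In case (U) we get in the same way $\|Z(T')\|>c_2$.

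\emph{Step 4: conclusion.} Fix $B$ as in Step 2. Apply \eqref{voc} with $T,\delta$ replaced by $T',\delta'$, chosen so that $\Oc(T'^{-c}+\delta')B$ is much smaller than $c_2$ with probability close to $1$. Take $\s_0$ with $2Be^{\la\s_0}<\min(\delta,\delta',\delta_0)$. On $[\sqrt{t_*},t_0]$, $Z^n(t)$ is then close to $Z^n(T')$ and $\sqrt n\,t^{-\la}z^-(t)$ is close to $0$.

In case (B) we have $2\sqrt\kappa\,\Pi v_2=z^+-z^-$. This gives (b) for $i=2$, and by symmetry for all $i\in\Tc$. In case (U), (b) follows from
\begin{equation}\label{HU}
H-\frac1K=\frac1{K^2M}\sum_{i,j}x_{ij}y_{ij}=\frac1{4\la K^2M}\sum_{i,j}\big((z^+_{ij})^2-(z^-_{ij})^2\big).
\end{equation}
\qed

\subsection{Proof of Theorem \ref{unif}}
Here $t_*=n^{\gamma_0}$. Part (a) follows from Proposition \ref{exit}, \eqref{HU} and Proposition \ref{sub}. It implies Theorem \ref{thr}(b) in case (U).

Let $K=M=2$. Then $2H-1=(P_{11}-P_{21})(Q_{11}-Q_{12})$. With probability at least $1-\eta_0-o(1)$, this product stays above $c_1$ for all $t\ge t_0$. The two factors have modulus at most $1$ and jumps of size at most $1/n$. So they keep a common sign and have modulus at least $c_1$. These factors are twice the fitness differences in the receivers' and the senders' urns respectively. By (C1), every urn converges to the colour prescribed by one and the same signaling system.

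By \eqref{sgap}, the difference of the two clocks of a given urn is $O_P(1)$ at $t_0$. By (C1) it tends to infinity at time $n^{3/4+\e}$, so $H\to1$ in probability at that time. Proposition \ref{sub} covers later times. As $\eta_0$ is arbitrary, (b) follows. \qed

\section{Convergence to pooling}\label{S5}

From now on we assume (B). We fix $\eta_0<1/2$ and a small $\delta_0$, and condition on the event of Proposition \ref{exit}, which is determined at time $t_0$. Constants may depend on the parameters fixed so far. Our conclusions will hold w.h.p.\ under the conditional law for every $\eta_0$, hence w.h.p.\ unconditionally.

Put $\ell:=\log t_*$ and $e_*:=t_*^{\rho-1}$. When $M\rho>1$, define $\gamma$ by \eqref{gamma}. Then
\begin{equation}\label{gam2}
\gamma\log n=\frac{(M-1)\rho}{M\rho-1}\,\ell>\ell,\qquad e_*\,(n^\gamma/t_*)^{M\rho-1}=1.
\end{equation}

W.h.p.\ every receiver urn has $|R(t)|\ge ct$ on $[\sqrt{t_*},t_0]$. Its clocks therefore advance by at most $Ct/t_0$ between $t_0$ and a later time $t$. With \eqref{A0} and \eqref{clock}, we get
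\begin{equation}\label{start}
|A_i(t')-\rho_i\ell|\le\log\Theta+o(\log n)\qquad\text{for }t_0\le t'\le t_0\log\log n,
\end{equation}
where $\Theta:=UL\Xi e^{C\Xi}$ has a bounded moment of some positive order.

For a small fixed $\alpha>0$ and $i\ge2$, let $\Omega_{ij}:=\av{(ULe^{A_i-A_1})^\alpha}$, the average being over the receivers' urns for signal $j$. By \eqref{UL}, $Q_{ij}\le\Omega_{ij}$.

\begin{lemma}\label{act}
Let $i\ge2$, and let $f$ be the receivers' fitness at signal $j$.
\begin{description}
\item[(a)] Let $t'$ be as in \eqref{start} and $1\le\theta\le2M$. If $f_i\le\theta f_1$ on $[t',t)$, then, uniformly in $t$,
$$\Omega_{ij}(t)\le n^{o_P(1)}\big(e_*(t/t_*)^{\theta-1}\big)^\alpha.$$
\item[(b)] If $t'\ge t_0$ and $f_i\le f_1-\eta$ on $[t',t)$, then $\Omega_{ij}(t)\le\Omega_{ij}(t')(t/t')^{-\alpha\eta/3}$.
\end{description}
\end{lemma}
\begin{proof}
In (a), $A_i-A_1$ increases by at most $(\theta-1)(A_1(t)-A_1(t'))$, and $A_1(t)\le\log(3Lt)$. By \eqref{start},
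$$ULe^{A_i(t)-A_1(t)}\le\Theta^Cn^{o(1)}e_*(t/t_*)^{\theta-1}.$$
Take $\alpha$ so small that $\Theta^{C\alpha}$ has bounded mean. Part (b) is (C1).
\end{proof}

\begin{lemma}\label{one}
Let $\tau\in[t_0,\infty]$ be random, and suppose that w.h.p.\ $1-Q_{1j}(t)\le t^{-c}$ on $[t_0,\tau)$. In a given sender's urn for state $1$, for every $k$, the difference $A_j-A_k$ is $o_P(1)$ at $t_0$, and its total decrease on $[t_0,\tau]$ is $o_P(1)$. Consequently $P_{1j}(t)\ge P_{1j}(t')-o_P(1)$, uniformly in $t_0\le t'\le t\le\tau$.
\end{lemma}
\begin{proof}
By \eqref{sgap} and \eqref{y1}, $|A_j-A_k|(t_0)\le C\chi\int_0^{t_0}\bar u^{\rho-2}\|y\|\,du=o_P(1)$. On $[t_0,\tau)$,
$$(A_k-A_j)'\le\pi_1(1-Q_{1j})/|w|\le2t^{-c}A_j',$$
and $A_j(t)\le\log(3Lt)$. Summing over dyadic intervals bounds the total decrease.

All clocks of this urn tend to infinity in probability at $t_0$, so $w_k=E_ke^{A_k}(1+o_P(1))$ uniformly for $t\ge t_0$. This gives the last claim for a given sender, and then for the average.
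\end{proof}

Note that $P_{1j}(t_0)\to1/M$ by Proposition \ref{exit}(a). For small $\eta>0$, let $\tau_0$ be the first time after $t_0$ at which some $P_{1j}$ is below $(1-\eta)/M$. Before $\tau_0$, at every signal, $f_1\ge(1-\eta)\mu_1$ and $f_i\le\pi_i$.

\begin{proof}[Proof of Theorem \ref{thr}(a)]
Choose $\eta$ with $\pi_2\le(1-\eta)\mu_1-\eta$. Lemma \ref{act}(a) at $t=t_0$, followed by Lemma \ref{act}(b), gives $1-Q_{1j}(t)\le t^{-c}$ on $[t_0,\tau_0)$. By Lemma \ref{one}, $P_{1j}\ge1/M-o_P(1)$ up to and including $\tau_0$. Hence $\tau_0=\infty$ w.h.p., and (C1) applies to every receiver urn.
\end{proof}

\begin{proposition}\label{wait}
Assume $M\rho>1$ and let $\e>0$ be small. Uniformly on $[t_0,n^{\gamma-\e}]$ and for all $j$, we have $P_{1j}=1/M+o_P(1)$, and w.h.p.\ $1-Q_{1j}(t)\le t^{-c}$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{act}(a) with $\theta=M\rho/(1-\eta)$. If $\eta$ is small compared with $\e$, then \eqref{gam2} gives $1-Q_{1j}\le t^{-c}$ up to $\min(\tau_0,n^{\gamma-\e})$. By Lemma \ref{one}, $P_{1j}\ge1/M-o_P(1)$ for all $j$ up to the same time. So w.h.p.\ $\tau_0>n^{\gamma-\e}$. The upper bounds on the $P_{1j}$ follow because they sum to $1$.
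\end{proof}

\section{Emergence of a common word}\label{S6}

In this section $M\rho>1$.

\subsection{The senders choose a signal}
\begin{proposition}\label{choose}
There is a deterministic $t_1\in[t_0,t_0\log\log n]$ such that, at time $t_1$ and for each $i\in\Tc$, the following limits hold in probability:
\begin{description}
\item[(a)] $P_{iJ_i}\to1$;
\item[(b)] $e_*^{-1}\av{R_{ij}/(R_{1j}+R_{ij})}\to0$ for $j\ne J_i$;
\item[(c)] $e_*^{-1}q^b_{iJ_i}\to\infty$ for a given receiver $b$.
\end{description}
\end{proposition}
\begin{proof}
We take $i=2$, write $J=J_2$, and use the time $\s:=\log(t/t_*)$. Let $G:=\mathbf 1+v_2$.

\emph{Step 1: limit equations.} Let $\s$ range over a compact interval. W.h.p.\ all receiver urns have $|R|\ge ct_*$. By \eqref{xi} and the bound on the advance of the clocks, they have $R_k\le C\xi t_*^\rho$ for $k\ge2$. Also $P_{1j}\to1/M$, by Propositions \ref{exit} and \ref{wait}. So a given urn grows at rate $\mu_1+o_P(1)$, and $\mu_1t/|R(t)|\to1$ uniformly. Since $\xi$ is bounded in $L^r$ for some $r>1$, we get
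\begin{equation}\label{QV}
Q_{2j}=\frac{V_{2j}}{\mu_1t}+o_P(e_*),\qquad \av{\mathbf 1_{q_{1j}<1/2}}=o_P(e_*).
\end{equation}
In particular $y_2-v_2\to0$ uniformly.

For a sender urn $w$ for state $2$, let $p:=w/|w|$ and $s:=|w|/(MV^0_2)$. The martingale parts of $G$, $p$ and $s$ vanish in the limit. Up to errors $o_P(1)$ in integrated form,
\begin{gather}
G_j'=\rho\,(MP_{2j}-1)\,G_j,\label{eqG}\\
p_j'=\rho\,p_j\,(G_j-p\cdot G)/s,\qquad s'=\rho\,(p\cdot G-s).\label{eqp}
\end{gather}
So $(G,P_{2\cdot})$ is tight for locally uniform convergence on $\mathbb R$. Consider any limit point. It satisfies \eqref{eqG}. By Proposition \ref{exit},
\begin{equation}\label{past}
\|G-\mathbf 1\|\le Be^{\la\s},\qquad G_J-G_j\ge c_1e^{\la\s}\qquad(\s\le\s_0,\ j\ne J).
\end{equation}

At time $\s'\le\s_0$, \eqref{sgap} shows that $(p,s)$ is within $C\chi e^{\la\s'}+o_P(1)$ of $(E/\sum_kE_k,1)$. The vectors $E/\sum_kE_k$ are independent and uniform on the simplex. The differences between two solutions of \eqref{eqp} started with $s\in[1/2,2]$ satisfy
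$$\|\Delta p\|'\le C\|G-\mathbf 1\|(\|\Delta p\|+|\Delta s|),\qquad|\Delta s|'\le C\|G-\mathbf 1\|\,\|\Delta p\|.$$
By \eqref{past}, the flow from $\s'$ to a fixed $\s$ is therefore Lipschitz, uniformly in $\s'$. It follows that
\begin{equation}\label{rep}
P_{2j}(\s)=\lim_{\s'\to-\infty}\int p_j(\s;\s',d)\,\nu(\mathrm dd),
\end{equation}
where $\nu$ is the uniform law on the simplex and $p(\cdot\,;\s',d)$ solves \eqref{eqp} from $(d,1)$ at time $\s'$.

\emph{Step 2: the leader is never overtaken.} Suppose that $G_J=\max_kG_k$ up to time $\s$. We claim that $P_{2J}(\s)\ge P_{2j}(\s)$ for every $j$.

Put $w:=se^{\rho\s}p$ and $g:=\rho e^{\rho\s}G$. Then \eqref{eqp} becomes
$$w_k'=\frac{g_kw_k}{|w|}\quad(k\ne J),\qquad|w|'=g_J-\sum_{k\ne J}(g_J-g_k)\frac{w_k}{|w|}.$$
In the coordinates $((-w_k)_{k\ne J},|w|)$, all off-diagonal partial derivatives are nonnegative, on a convex domain. By Kamke's theorem \cite[Chapter 3]{Smi}, the flow preserves the coordinatewise order.

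Let $d_J>d_j$. Let $p$ start from $d$, and let $\hat p$ start from $d$ with coordinates $J$ and $j$ exchanged. Then $|w|\ge|\hat w|$ and $w_k\le\hat w_k$ for all $k\ne J$. Hence $p_J+p_j\ge\hat p_J+\hat p_j$. Since $G_J\ge G_j$, we also have $p_J/p_j\ge d_J/d_j\ge\hat p_j/\hat p_J$. Therefore
$$p_J-p_j\ge\frac{d_J-d_j}{d_J+d_j}(p_J+p_j)\ge\frac{d_J-d_j}{d_J+d_j}(\hat p_J+\hat p_j)\ge\hat p_j-\hat p_J.$$
As $\nu$ is invariant under the exchange, \eqref{rep} proves the claim.

By \eqref{eqG}, the ratios $G_J/G_j$ are nondecreasing for as long as $J$ leads. So by \eqref{past} it leads forever, and $G_j\le(1-c)G_J$ for $\s\ge\s_0$. Since $P_{2J}\ge1/M$, the function $G_J$ is itself nondecreasing and at least $1$. Hence $s\le G_J$ in \eqref{eqp}. It follows that $\log(p_J/p_j)$ is nondecreasing, and grows at rate at least $\rho c$ after $\s_0$. By \eqref{rep}, $P_{2J}(\s)\to1$ as $\s\to\infty$, uniformly over limit points.

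\emph{Step 3.} By \eqref{QV}, the limit of $Q_{2j}/e_*$ is a constant multiple of $e^{(\rho-1)\s}G_j$. Its logarithmic derivative is $M\rho P_{2j}-1$, so it tends to $0$ for $j\ne J$. Moreover $R_{2j}/(R_{1j}+R_{2j})\le2q_{2j}+\mathbf 1_{q_{1j}<1/2}$. For a given receiver, \eqref{UL}, \eqref{A0}, \eqref{clock} and $|R|\sim\mu_1t$ give
$$\log(q_{2J}/e_*)=\int_{\s_0}^\s(M\rho P_{2J}-1)+O_P(1),$$
where, as $n\to\infty$, the last term is tight uniformly in $\s$. So (a)--(c) hold when first $n\to\infty$ and then $\s\to\infty$. Take $t_1=t_*e^{\s_n}$, with $\s_n\to\infty$ slowly enough.
\end{proof}

\begin{lemma}\label{keep}
Let $i\in\Tc$, $J=J_i$, and let $\eta$ be small. Let $\tau\in[t_1,\infty]$ be a stopping time such that w.h.p., on $[t_1,\tau)$,
$$P_{iJ}\ge1-\eta,\qquad P_{1j}\ge(1-\eta)/M\quad(j\ne J),\qquad Q_{iJ}\ge e_*.$$
Then $P_{iJ}\ge1-o_P(1)$ uniformly on $[t_1,\tau]$.
\end{lemma}
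\begin{proof}
At a signal $j\ne J$ we have $f_i\le\eta\le f_1$. So $\av{R_{ij}/(R_{1j}+R_{ij})}$ is a nonnegative supermartingale for as long as the hypotheses hold. It dominates $Q_{ij}$. By Proposition \ref{choose}(b) and the maximal inequality, w.h.p.\ $Q_{ij}\le e_*\le Q_{iJ}$ on $[t_1,\tau)$. The drift of $P_{iJ}$ is then nonnegative. We conclude by Lemma \ref{drift} and Proposition \ref{choose}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thr}(b) in case (B)}
Let $\e,\eta$ be small. Let $\tau$ be the minimum of $n^{\gamma-\e}$ and the first time after $t_1$ at which $P_{iJ_i}<1-\eta$ for some $i\in\Tc$. Fix $i\in\Tc$ and $J=J_i$. By Proposition \ref{wait}, the fitnesses at signal $J$ satisfy
$$f_i\ge(M\rho-C\eta)f_1\ge f_1\qquad\text{on }[t_1,\tau).$$
By \eqref{UL}, a given receiver has $R_{iJ}/R_{1J}\ge q_{iJ}(t_1)/(UL)^2$ throughout this interval. By Proposition \ref{wait} again, at each time most receivers have $q_{1J}\ge1/2$. So Proposition \ref{choose}(c) gives $Q_{iJ}\ge e_*$ throughout, and Lemma \ref{keep} gives $\tau=n^{\gamma-\e}$ w.h.p.

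At $t=n^{\gamma-\e}$, a given receiver has $q_{1J}\ge1/2$ w.h.p., so $A_1(t)=\log t+o_P(\log n)$ by (C2). With \eqref{start} and \eqref{gam2},
$$\log q_{iJ}(t)\ge\log e_*+(M\rho-1-C\eta)\log(t/t_*)-o_P(\log n)\ge-C(\e+\eta)\log n.$$
Now write
$$H-\pi_1=\sum_{i\ge2}\sum_jQ_{ij}\,(\pi_iP_{ij}-\pi_1P_{1j}).$$
Each term with $i\in\Tc$ and $j=J_i$ is at least $n^{-C(\e+\eta)}$. For every other pair $(i,j)$ we have $f_i\le\theta f_1$ on $[t_1,t)$, with some $\theta\in[1,M\rho)$ that does not depend on $\e,\eta$. By Lemma \ref{act}(a) and \eqref{gam2}, these pairs have $Q_{ij}\le n^{-c}$. Neither $c$ nor $C$ depends on $\e,\eta$. So for small $\e,\eta$ we obtain $H_t\ge\pi_1+n^{-1/4}$ w.h.p. By Proposition \ref{sub}, $H_\infty>\pi_1$ w.h.p. \qed

\subsection{Proof of Theorem \ref{word}}
Now $\Tc=\{2\}$, and we write $J=J_2$. Proposition \ref{wait} gives $H\to\pi_1$ at time $n^{\gamma-\e}$. With Proposition \ref{sub}, this proves the first half of (a).

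Choose $\e$ small, and then $\eta$ small compared with $\e$. Let $t_2:=n^{\gamma+\e}$ and
$$\tau:=\inf\{t\ge t_1:\ P_{2J}<1-\eta,\ \text{or }P_{1j}<(1-\eta)/M\text{ for some }j\ne J\}.$$

\emph{Step 1: $\tau>t_2$ w.h.p.} On $[t_1,\tau)$, the fitnesses at signal $J$ satisfy
\begin{equation}\label{fit}
f_2\ge(1-\eta)\pi_2,\qquad f_1\le(1+M\eta)\mu_1,\qquad f_i\le\pi_3\quad(i\ge3).
\end{equation}
So act $2$ is the fittest by a fixed margin. By \eqref{UL}, $q_{2J}(t)\ge q_{2J}(t_1)/(UL)^2$. Hence $Q_{2J}\ge e_*$ on $[t_1,\tau)$ w.h.p., and Lemma \ref{keep} gives
\begin{equation}\label{stay}
P_{2J}\ge1-o_P(1)\quad\text{uniformly on }[t_1,\tau].
\end{equation}

At a signal $j\ne J$ we have $f_i\le\theta f_1$ for all $i\ge2$, with a fixed $\theta\in[1,M\rho)$. By Lemma \ref{act}(a) and \eqref{gam2}, for small $\e$,
\begin{equation}\label{other}
\Omega_{ij}(t)\le t^{-c}\qquad(i\ge2,\ j\ne J,\ t_1\le t\le\min(\tau,t_2)).
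\end{equation}
Proposition \ref{wait} covers $[t_0,t_1]$. So Lemma \ref{one} gives $P_{1j}\ge1/M-o_P(1)$ up to $\min(\tau,t_2)$. Together with \eqref{stay}, this proves the step.

\emph{Step 2: the receivers follow.} Let $n^{\gamma+\e/2}\le t\le t_2$, and consider a given receiver's urn for signal $J$. By (C2), \eqref{start} and \eqref{fit}, up to errors $o_P(\log n)$ that are uniform in $t$,
$$\max_kA_k=\log t,\qquad A_i\le A_2-(\rho-\rho_3)\ell\quad(i\ge3),$$
$$A_1\le\ell+\frac{A_2-\rho\ell}{M\rho}+C\eta\log n.$$
The map $A\mapsto\ell+(A-\rho\ell)/(M\rho)$ has slope in $(0,1)$, and its fixed point is $\gamma\log n$ by \eqref{gam2}. Since $\max(A_1,A_2)$ exceeds this fixed point by nearly $(\e/2)\log n$, we get $A_2\ge(\gamma+\e/4)\log n$, and then $A_2-A_1\ge c\log n$. Hence $Q_{2J}\to1$ uniformly on this interval.

\emph{Step 3: state $1$ gives up the signal.} On the same interval, $Q_{1J}\to0$, while $Q_{1j}\to1$ for $j\ne J$ by \eqref{other}. Consider a given sender's urn for state $1$ at time $t_2$. By Lemma \ref{one} and (C1), we have $A_j-A_J\to\infty$ and $A_j-A_k\to0$ for $j,k\ne J$. So $p_{1j}-E_j/\sum_{k\ne J}E_k\to0$. By the law of large numbers,
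$$P_{1j}(t_2)\to\frac1{M-1}\qquad(j\ne J).$$
Thus $H_{t_2}\ge\pi_1+\pi_2-o_P(1)$, and Proposition \ref{sub} completes the proof of (a).

\emph{Step 4: the limit.} Suppose that $(M-1)\pi_3<\pi_1$. Let $\tau'$ be the minimum of $\tau$ and the first time after $t_2$ at which $P_{1j}<(1-\eta)/(M-1)$ for some $j\ne J$. On $[t_2,\tau')$, at each signal $j\ne J$, we have $f_i\le f_1-\eta$ for all $i\ge2$, provided $\eta$ is small. By Lemma \ref{act}(b), \eqref{other} extends up to $\tau'$, with a smaller $c$. Lemma \ref{one} then gives $P_{1j}\ge1/(M-1)-o_P(1)$ on $[t_2,\tau']$. With \eqref{stay}, this shows that $\tau'=\infty$ w.h.p.

On this event (C1) applies to every receiver urn. So $q^b_{2J}\to1$ and $q^b_{1j}\to1$ for all $b$ and all $j\ne J$. Then (C1) applies to every sender's urns for states $1$ and $2$, and gives $p^a_{1J}\to0$ and $p^a_{2J}\to1$.

Finally, $H\le\sum_i\pi_i\min(1,\sum_jQ_{ij})$, and the entries of $Q$ sum to $M$. So no strategies earn more than $\pi_1+\dots+\pi_{\min(K,M)}$. This proves (b). \qed

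\end{document}
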